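# Faster Discrete Convex Function Minimization with and without Predictions: The M-Convex Intersection Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Oki and Sakaue (NeurIPS 2023) showed that a predicted solution accelerates the minimization of an M-convex function. We study *M-convex intersection*, the minimization of the sum of two such functions. It is equivalent to the M-convex submodular flow problem, for which the best scaling algorithm, from 2005, uses $\tilde O(n^6)$ function evaluations in $n$ variables. For integer-valued functions and a prediction with $\ell_1$-error $\eta$, we solve the problem deterministically with
$$\tilde O\bigl(n^2\min\{1+\eta,\ \sqrt{n+\eta},\ n\}\bigr)$$
evaluations. Thus $\tilde O(n^3)$ evaluations suffice without any prediction, and $\tilde O(n^{2.5})$ suffice for valuated matroid intersection. For real-valued functions, we give an $\tilde O(n^4)$ bound that does not depend on the function values. The worst-case improvements come from warm-starts themselves: a short warm-started run of the greedy algorithm either nearly solves the problem or reveals a direction in which the prediction is wrong.

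## 1 Introduction

*Warm-starts with predictions* use solutions learned from past instances to reduce the cost of solving a new one [3]. Discrete convex analysis [18] has proved a natural setting for this idea. Sakaue and Oki [24] treated L-convex function minimization. Oki and Sakaue [21] treated M-convex function minimization by rounding a prediction, projecting it onto the feasible region, and running the greedy algorithm, whose number of iterations is proportional to the $\ell_1$-error. They asked how far this approach extends, mentioning network and submodular constraints, and how much it can improve on the theoretically fastest algorithms.

Adding a network or submodular constraint to an M-convex objective leads to *M-convex intersection*:
$$\text{minimize}\quad h(x):=f(x)+g(x)\qquad\text{subject to}\quad x\in\mathbb Z^n, \tag{1}$$
where $f$ and $g$ are M-convex functions given by evaluation oracles. This is a central problem of discrete convex analysis. It contains weighted polymatroid intersection and valuated matroid intersection [17], and it underlies the computation of equilibria with indivisible goods [20]. It also contains M-convex submodular flow on $n$ vertices, where $g(x)$ is the least cost of an integer flow with boundary $x$.

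Problem (1) has been much more expensive than minimizing one function. The sum $h$ is not M-convex, so the greedy algorithm can stop far from an optimum. Scaling is also difficult, because M-convexity survives neither coarsening the lattice nor rounding the values.

**Table 1.** Numbers of evaluations for (1). Here $L$ bounds the $\ell_\infty$-diameters of the domains, $K$ bounds the differences of function values, and $\eta$ is the prediction error. $\tilde O$ hides polylogarithmic factors in $n$ and $L$ and, in the integer-valued rows only, in $K$.

| Problem | Our results | Previous bounds |
|---|---|---|
| Integer-valued, no prediction | $\tilde O(n^3)$ | $\tilde O(n^6)$ [10]; $\tilde O(n^4)$ by combining [23] and [26] |
| Integer-valued, with prediction | $\tilde O(n^2\sqrt{n+\eta})$ | as above |
| Integer-valued on $\{0,1\}^n$ | $\tilde O(n^{2.5})$ | $\tilde O(n^3)$ [17, 23] |
| Real-valued, no prediction | $\tilde O(n^4)$ | $O(n^3L)$ [18] |
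| Real-valued, with prediction | $O(n^2(1+\eta))$ | as above |

### 1.1 Our contribution

Our algorithms start from points $x^\circ\in\operatorname{dom}f$ and $y^\circ\in\operatorname{dom}g$. Define
$$\Delta:=\min\{\|x^\circ-x^*\|_1+\|y^\circ-x^*\|_1 : x^*\in\arg\min h\}.$$
Arbitrary starting points satisfy $\Delta\le 2nL$. Rounding and projecting a prediction gives $\Delta\le8\eta$ at a cost of $\tilde O(n^2)$ evaluations (Section 3.1). We count this initialization separately.

**Theorem 1.1.** *Without knowing $\Delta$, we can solve (1) deterministically within each of the following numbers of evaluations.*

1. *$O(n^2(1+\Delta))$, for real-valued functions.*
2. *$O(n^3\log^2(nK+\Delta))$, for integer-valued functions.*
3. *$O(n^4\log(n+\Delta)+n^3\log^2(n+\Delta))$, for real-valued functions.*
4. *$O(n^2\sqrt{n+\Delta}\,\log^3 n\,\log(nK))$, for integer-valued functions with $\Delta\le n^2$.*

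*Each algorithm uses $\mathrm{poly}(n)$ arithmetic operations per evaluation.*

Interleaving the algorithms gives the bound in the abstract. Part 1 is optimal for constant error, since even a perfect prediction requires $\Omega(n^2)$ evaluations. Part 4 shows that predictions beat the new cubic bound until the error is nearly $n$ per coordinate. We do not assume that the minimizer is unique.

Parts 2 and 3 are our main results (Section 4). Given a predicted solution and a predicted price vector, we minimize the two priced functions separately in a box of side at most three around the predicted solution. This takes $\tilde O(n^2)$ evaluations. If the box constraints have small multipliers, $O(n)$ augmentations finish the problem. Otherwise the multipliers give a hyperplane that separates the prediction from a whole neighborhood of an optimal primal–dual pair. A cutting-plane method can therefore act as the predictor, and it needs only $\tilde O(n)$ attempts.

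### 1.2 Related work

Valuated matroid intersection is solvable in strongly polynomial time [17], but the corresponding augmenting-path algorithm on $\mathbb Z^n$ is only pseudo-polynomial [18]. Iwata and Shigeno [11] gave a polynomial-time scaling algorithm for integer-valued functions, and Iwata, Moriguchi, and Murota [10] improved it. Both bounds depend on the function values. To our knowledge, no algorithm polynomial in $n$ and $\log L$ alone has been stated for (1).

Lee, Sidford, and Wong [15] applied cutting-plane methods to the duals of matroid intersection and submodular flow. Paes Leme and Wong [23] did so for Walrasian equilibria. Their approach gives $\tilde O(n^4)$ evaluations for (1) when combined with the $\tilde O(n^3)$ M-convex minimization algorithms of Shioura [26] and Tamura [28]. Our oracle solves only a problem of constant diameter. The inequality behind it is a discrete counterpart of the separator in the projective splitting method of Eckstein and Svaiter [5]. Cutting-plane methods with value-independent bounds are known for convex functions with integral minimizers [12] and for submodular functions [6]. They require separation at fractional points, which the oracles for (1) do not directly provide.

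Section 3 extends Shioura's $\ell_1$-distance analysis of the greedy algorithm [27] from one function to two. Section 5 combines an auction [1, 9] with shortest augmenting paths. This combination originates in scaling algorithms for assignment [8, 22] and weighted matroid intersection [7, 25]. We adapt it to nonlinear functions and add a regularizer that makes its cost depend on the prediction error.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $e_i$ for a unit vector, $\chi_S$ for the characteristic vector of $S\subseteq N$, and $x(S)=\sum_{i\in S}x_i$. The indicator function $\delta_Q$ is $0$ on $Q$ and $+\infty$ elsewhere. For $F:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$, the set $\operatorname{dom}F$ consists of the points with finite value. For $p\in\mathbb R^N$, we write $F+p$ for $x\mapsto F(x)+\langle p,x\rangle$.

### 2.1 M-convexity and M-convex intersection

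A function $F$ with nonempty domain is *M-convex* if, whenever $x,y\in\operatorname{dom}F$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
$$F(x)+F(y)\ge F(x-e_i+e_j)+F(y+e_i-e_j). \tag{2}$$
The sum $x(N)$ is then constant on $\operatorname{dom}F$. The functions $F(-x)$ and $\delta_{\operatorname{dom}F}$ are M-convex. So is the sum of $F$ and a separable convex function, provided that its domain is nonempty [18, Chapter 6].

**Assumption 2.1.** The domains of $f$ and $g$ are bounded and intersect, and one point of each is given. In the integer-valued case, we are also given an integer $K\ge1$ that bounds the difference between any two finite values of $f$, and likewise of $g$.

The *exchange values* of $F$ at $x\in\operatorname{dom}F$ are
$$w_F(x;i,j):=F(x-e_i+e_j)-F(x)\qquad(i,j\in N).$$
They satisfy the triangle inequality
$$w_F(x;i,k)\le w_F(x;i,j)+w_F(x;j,k). \tag{3}$$
Indeed, for $j\notin\{i,k\}$ and a finite right-hand side, apply (2) to $x-e_j+e_k$, $x-e_i+e_j$, and the index $i$.

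A point minimizes $F$ if and only if all its exchange values are nonnegative [18, Theorem 6.26]. Applying this *local criterion* to $F+\varepsilon\|\cdot-x\|_1$, where $\varepsilon\ge 0$, gives
$$w_F(x;i,j)\ge-2\varepsilon\ \text{ for all }i,j\quad\Longrightarrow\quad F(v)\ge F(x)-\varepsilon\|v-x\|_1\ \text{ for all }v. \tag{4}$$

Let $F$ and $G$ be M-convex with bounded, intersecting domains. Their *exchange graph* at a common feasible point $x$ has vertices $i$ and $i'$ for each $i\in N$. It has arcs of length zero in both directions between $i$ and $i'$. For $i\ne j$, it has an arc $i\to j$ of length $w_F(x;i,j)$ and an arc $i'\to j'$ of length $w_G(x;j,i)$, whenever these are finite. For a cycle $Q$, let $x_Q$ be $x$ plus the sum of $e_j-e_i$ over the arcs $i\to j$ of $Q$ with $i,j\in N$.

We call $(x,p)$ an *optimal pair* if $x$ minimizes both $F+p$ and $G-p$.

**Proposition 2.2** ([18, Sections 8.2, 9.5, and 10.4]).

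1. *A common feasible point $x$ minimizes $F+G$ if and only if it belongs to an optimal pair. Equivalently, its exchange graph has no negative cycle.*
2. *If $Q$ is a negative cycle with the fewest arcs, then $(F+G)(x_Q)<(F+G)(x)$.*
3. *Given $p$, $x\in\arg\min(F+p)$, and $y\in\arg\min(G-p)$, the successive shortest path algorithm finds an optimal pair in $\|x-y\|_1/2$ augmentations. Each takes $O(n^2)$ evaluations and operations.*

### 2.2 Pivots and sweeps

Define the *row minimum* $m_F(x;i):=\min_{j\in N}w_F(x;i,j)$, which is at most zero. If it is negative, a *pivot in row $i$* replaces $x$ by $x-e_i+e_j$ for an index $j$ attaining it. This takes $O(n)$ evaluations. Pivots are the steps of the greedy algorithms in [4, 16], and we need the following property of them.

**Lemma 2.3.** *A pivot does not decrease any row minimum.*

*Proof.* Let $x'=x-e_i+e_j$ result from a pivot in row $i$. Take $k\ne l$ with $z=x'-e_k+e_l\in\operatorname{dom}F$. It suffices to show that
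$$F(z)-F(x)\ge m_F(x;i)+m_F(x;k).$$
If $k=j$ or $l=i$, the left-hand side is an exchange value at $x$ in row $i$ or row $k$, and the inequality holds because both minima are nonpositive. Otherwise, (2) applied to $x$, $z$, and $i$ gives $F(z)-F(x)\ge w_F(x;i,s)+w_F(x;k,t)$ with $\{s,t\}=\{j,l\}$. ∎

A *sweep with threshold $\theta\ge0$* processes $i=1,\dots,n$ in turn, pivoting in row $i$ while its minimum is below $-\theta$. By Lemma 2.3, all exchange values are at least $-\theta$ afterwards. In particular, a sweep with threshold zero finds a minimizer. If the domain lies in a box of side at most three, it makes at most three pivots per row and uses $O(n^2)$ evaluations.

## 3 Warm-start-with-prediction framework for M-convex intersection

Let $\hat x\in\mathbb R^N$ be a prediction, and let $\eta$ be its $\ell_1$-distance to $\arg\min h$. Following [21], we round $\hat x$ to a nearest integer point $r$. We then take $x^\circ$ and $y^\circ$ to be $\ell_1$-nearest points to $r$ in $\operatorname{dom}f$ and $\operatorname{dom}g$. For a minimizer $x^*$ nearest to $\hat x$,
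$$\|x^\circ-x^*\|_1\le2\|r-x^*\|_1\le4\eta.$$
The same holds for $y^\circ$, so $\Delta\le8\eta$.

**Theorem 3.1.** *Given $x^\circ$ and $y^\circ$, we can solve (1) with $O(n^2(1+\Delta))$ evaluations.*

The factor $n^2$ is necessary at $\eta=0$. Take $f=g=\delta_{\{0\}}$ and $\hat x=0$. For any $i\ne j$, giving both functions the value $-1$ at $e_j-e_i$ preserves M-convexity and changes the answer. An algorithm that is correct with probability $2/3$ on every instance must therefore query each of these $n(n-1)$ points with probability at least $1/3$.

Predictions can be learned as in earlier work. For any choice of minimizers $x_t^*$ of past instances, $\|x_t^*-\hat x\|_1$ bounds the error from above. The regret and sample complexity guarantees for these losses [14, 21] thus apply.

### 3.1 Obtaining initial points

The next lemma uses standard exchange-capacity computations. It provides the projections above and also serves as a subroutine in Section 4.

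**Lemma 3.2.** *Let $F$ be M-convex, let $B=[l,u]$ be a box with integer corners, and let $x\in\operatorname{dom}F$ have $\ell_\infty$-distance $\rho$ to $B$. With $O(n^2\log(2+\rho))$ evaluations, we can find either a point of $B\cap\operatorname{dom}F$ or a vector $c\ne0$ such that*
$$\langle c,z\rangle>\langle c,v\rangle\qquad(z\in\operatorname{dom}F,\ v\in B).$$
*If $l=u$, we can find an $\ell_1$-nearest point to $u$ in $\operatorname{dom}F$ within the same bound.*

*Proof.* Process each $i$ with $x_i>u_i$ as follows. For each $j$ with $x_j<u_j$, replace $x$ by $x+t(e_j-e_i)$, where $t\le\min\{x_i-u_i,u_j-x_j\}$ is the largest integer that keeps the point in $\operatorname{dom}F$. The feasible values of $t$ form an interval by (2), so binary search finds $t$ with $O(\log(2+\rho))$ evaluations.

An infeasible exchange from $i$ to $j$ stays infeasible while $i$ is processed. Indeed, if $x$ and $x-2e_i+e_k+e_j$ are feasible, then so is $x-e_i+e_j$ by (2).

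Suppose that $x_i>u_i$ still holds after $i$ is processed, and let $S=\{j:w_F(x;i,j)<+\infty\}$. Then $i\in S$, and $x_j\ge u_j$ for every $j\in S$. By (3), no feasible exchange goes from $S$ to its complement. The local criterion for $\delta_{\operatorname{dom}F}+\chi_S$ gives
$$z(S)\ge x(S)>u(S)\qquad(z\in\operatorname{dom}F),$$
so we return $c=\chi_S$.

Otherwise we reach $x\le u$. We then enforce $x\ge l$ by applying the same procedure to $F(-\,\cdot)$ and $-B$. This preserves $x\le u$.

If $l=u$, we instead run the first pass to its end. For each set $S$ encountered, later moves cannot increase $x(S)$, so it remains minimum. At the end, no feasible exchange goes from a coordinate above $u$ to one below $u$. By the local criterion, $x$ minimizes $\delta_{\operatorname{dom}F}+\|\cdot-u\|_1$. ∎

### 3.2 Greedy algorithm for two functions

*Proof of Theorem 3.1.* Let $x^*$ attain $\Delta$. Apply Proposition 2.2(3), with $p=0$, to
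$$\delta_{\operatorname{dom}f}+\|\cdot-x^\circ\|_1\quad\text{and}\quad\delta_{\operatorname{dom}g}+\|\cdot-y^\circ\|_1.$$
At most $\Delta/2$ augmentations give $z\in\operatorname{dom}h$ with $\|z-x^\circ\|_1+\|z-y^\circ\|_1\le\Delta$. Put $d(x)=\|x-z\|_1$. The triangle inequality gives $d(x^*)\le\Delta$.

We maintain a point $x$ that minimizes $h+\lambda d$ for some $\lambda>0$, starting with $x=z$. In each iteration, we evaluate all exchange values at $x$. These determine the exchange graph $\Gamma_\lambda$ of $(f+\lambda d,g)$ for every $\lambda\ge0$. If $\Gamma_0$ has no negative cycle, we return $x$.

Otherwise, let $\lambda^*>0$ be the least parameter for which $\Gamma_\lambda$ has no negative cycle. Cycle lengths are affine in $\lambda$, so the family of negative simple cycles is constant on some interval $(\lambda_1,\lambda^*)$. Choose a member $Q$ with the fewest arcs. Parametric search [19] and a shortest path computation with lexicographic lengths find $\lambda^*$ and $Q$ in strongly polynomial time.

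Proposition 2.2(2) gives
$$h(x_Q)+\lambda d(x_Q)<h(x)+\lambda d(x)\qquad(\lambda_1<\lambda<\lambda^*).$$
Letting $\lambda$ tend to $\lambda^*$ shows that $x_Q$ also minimizes $h+\lambda^*d$. The strict inequality then implies $d(x_Q)>d(x)$. We replace $x$ by $x_Q$.

Every minimizer of $h+\lambda d$ with $\lambda>0$ satisfies $d(x)\le d(x^*)$. Since $d$ takes even values on $\operatorname{dom}h$, there are at most $\Delta/2$ moves. ∎

## 4 Worst-case bounds via repeated warm-starts

We now prove parts 2 and 3 of Theorem 1.1.

**Theorem 4.1.** *If $f$ and $g$ are integer-valued, we can solve (1) with $O(n^3\log^2(nK+\Delta))$ evaluations.*

**Theorem 4.2.** *For arbitrary real values, we can solve (1) with $O(n^4\log(n+\Delta)+n^3\log^2(n+\Delta))$ evaluations.*

Section 4.1 turns a warm-started run into a separating hyperplane. Sections 4.2 and 4.3 combine it with the following result. A cube of radius $r$ means an $\ell_\infty$-ball of that radius.

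**Proposition 4.3** (Vaidya [29]; see also [2, Section 2.3]). *Let $C\subset\mathbb R^d$ be a cube of radius $R\ge2$, and let $0<r\le1$. There is a deterministic algorithm that adaptively queries points $v\in C$, receives a vector $c_v\ne0$ for each, and has the following property. After $O(d\log(dR/r))$ queries, the set*
$$\{z\in C:\langle c_v,z-v\rangle\ge0\text{ for every queried }v\}$$
*contains no cube of radius $r$. The algorithm uses $\tilde O(d^4\log(dR/r))$ arithmetic operations.*

### 4.1 Obtaining a cut from a warm-started run

For $\bar x\in\mathbb R^N$, define the box $B(\bar x)=[l,u]$ by
$$l_i=\lfloor\bar x_i\rfloor-1,\qquad u_i=\lceil\bar x_i\rceil+1.$$
We call $x\in\operatorname{dom}F$ *stationary* for $F$ if $w_F(x;i,j)\ge0$ whenever $x_i>l_i$ and $x_j<u_j$. Every minimizer of $F$ over $B(\bar x)$ is stationary, although the definition does not require $x$ to lie in the box.

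**Lemma 4.4.** *Given a stationary point $x$ for an M-convex function $F$, we can compute, with $O(n^2)$ evaluations and operations, a vector $a\in\mathbb R^N$ such that*
$$x\in\arg\min(F+a)\qquad\text{and}\qquad\langle a,x-\bar x\rangle\ge\|a\|_1.$$

*Proof.* Let $M=-\min_{i,j}w_F(x;i,j)\ge0$. Put $\beta_j=0$ if $x_j<u_j$ and $\beta_j=M$ otherwise. Define
$$a_i=\min_{j\in N}\{w_F(x;i,j)+\beta_j\}.$$
This is finite because $a_i\le\beta_i$. By (3), we have $a_i\le w_F(x;i,j)+a_j$ for all $i,j$. Hence $x$ minimizes $F+a$.

If $x_i<u_i$, then $a_i\le\beta_i=0$. If $x_i>l_i$, then $a_i\ge0$ by stationarity and the choice of $M$. Thus $a_i>0$ implies $x_i\ge\bar x_i+1$, and $a_i<0$ implies $x_i\le\bar x_i-1$. Summing over $i$ proves the inequality. ∎

**Lemma 4.5.** *Let $\bar x,\bar p\in\mathbb R^N$. Let $x$ be stationary for $f+\bar p$ and $y$ for $g-\bar p$, and let $a$ and $b$ be the corresponding vectors from Lemma 4.4. Every optimal pair $(x^*,p^*)$ of $(f,g)$ satisfies*
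$$\langle a+b,\ x^*-\bar x\rangle+\langle x-y,\ p^*-\bar p\rangle\ \ge\ \|a\|_1+\|b\|_1. \tag{5}$$

*Proof.* The point $x$ minimizes $f+\bar p+a$, and $x^*$ minimizes $f+p^*$. Comparing the two points in both functions and adding gives
$$\langle\bar p-p^*+a,\ x-x^*\rangle\le0.$$
In the same way, $g$ gives $\langle p^*-\bar p+b,\ y-x^*\rangle\le0$. When we add these inequalities, the terms involving both $p^*$ and $x^*$ cancel. We obtain
$$\langle a+b,x^*-\bar x\rangle+\langle x-y,p^*-\bar p\rangle\ge\langle a,x-\bar x\rangle+\langle b,y-\bar x\rangle.$$
Lemma 4.4 bounds the right-hand side from below. ∎

The box may miss one of the domains. In that case Lemma 3.2 returns a vector $c\ne0$. Since $B(\bar x)$ contains the cube of radius one around $\bar x$, every minimizer $x^*$ satisfies
$$\langle c,x^*-\bar x\rangle\ge\|c\|_1. \tag{6}$$

### 4.2 Cubic bound for integer-valued functions

> **Algorithm 1.** Warm-start from $(\bar x,\bar p)$
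>
> 1. Apply Lemma 3.2 with the box $B(\bar x)$ to $f$, starting at $x^\circ$, and to $g$, starting at $y^\circ$. If either call returns a separating vector $c$, return the cut $(c,0)$.
> 2. Using two sweeps, find minimizers $x$ of $f+\bar p$ and $y$ of $g-\bar p$ over $B(\bar x)$.
> 3. Compute $a$ and $b$ by Lemma 4.4, and put $\gamma=\|a\|_1+\|b\|_1$.
> 4. If $\gamma\ge1$, return the cut $(a+b,\ x-y)$.
> 5. Apply Proposition 2.2(3) to $(f+a,\ g+b)$, starting from $x$, $y$, and $\bar p$. Output the resulting point and stop.

*Proof of Theorem 4.1.* We first show that Step 5 solves (1). Its starting conditions hold by Lemma 4.4. Since $\|x-y\|_1\le3n$, it uses $O(n^3)$ evaluations. At its output $z$, the exchange graph of $(f+a,g+b)$ has no negative cycle.

Removing $a$ and $b$ changes the length of a simple cycle by at most $\gamma$, because a vertex $i$ contributes $0$ or $\pm a_i$ and a vertex $i'$ contributes $0$ or $\pm b_i$. Every simple cycle in the exchange graph of $(f,g)$ at $z$ therefore has length greater than $-1$. These lengths are integers, so $z$ minimizes $h$.

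Next, fix a minimizer $x^*$ attaining $\Delta$. The arcs of its exchange graph have lengths in $[-K,K]$. Shortest path distances therefore give an optimal pair $(x^*,p^*)$ with $\|p^*\|_\infty\le2nK$. Let $T$ be the cube of radius $r=1/(3n+1)$ around this pair.

We claim that every returned cut retains $T$. For Step 1, this follows from (6). In Step 4, the cut is nonzero by (5), and its $\ell_1$-norm is at most
$$\gamma+3n\le(3n+1)\gamma.$$
Moving from $(x^*,p^*)$ to any point of $T$ thus lowers the left-hand side of (5) by at most $\gamma$, leaving it nonnegative. This proves the claim.

Now run the method of Proposition 4.3 in dimension $2n$ on the cube of radius $R$ around $(x^\circ,0)$, answering its queries by Algorithm 1. If $R\ge\max\{\Delta,2nK\}+1$, this cube contains $T$. Hence one of the first $O(n\log(nR))$ calls reaches Step 5. When $R\ge\|x^\circ-y^\circ\|_1$, Steps 1–4 use $O(n^2\log R)$ evaluations per call.

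As $\Delta$ is unknown, we start with $R=2nK+\|x^\circ-y^\circ\|_1+1$ and square $R$ after each unsuccessful run. A run costs $O(n^3\log^2R)$ evaluations, and these bounds grow geometrically. The last run has $\log R=O(\log(nK+\Delta))$. ∎

Apart from evaluations, this algorithm uses $\tilde O(n^4)$ arithmetic operations, dominated by the cutting-plane method. Substituting the randomized method of [13] reduces them to $\tilde O(n^3)$.

### 4.3 Removing the dependence on function values

The parameter $K$ entered because we searched for $p^*$. We now choose $\bar p$ so that $x=y$. This removes the prices from (5) and makes the cut invariant under scaling of the function values.

*Proof of Theorem 4.2.* Given $\bar x$, perform Steps 1 and 2 of Algorithm 1 with zero prices. Unless we obtain a cut satisfying (6), this gives minimizers $x$ of $f$ and $y$ of $g$ over $B(\bar x)=[l,u]$.

Let $\varphi(v)$ be the $\ell_1$-distance from $v$ to this box, which is a separable convex function. Choose $M\ge0$ so that all exchange values of $f$ at $x$ and of $g$ at $y$ are at least $-M$. An exchange that leaves the box increases $\varphi$ by at least one. By the local criterion, $x$ minimizes $f+M\varphi$ and $y$ minimizes $g+M\varphi$ over all of $\mathbb Z^N$.

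Proposition 2.2(3) now finds an optimal pair $(z,\bar p)$ of these two functions in at most $3n/2$ augmentations. If $z_i>l_i$ and $z_j<u_j$, the exchange from $i$ to $j$ does not increase $\varphi$. Hence $z$ is stationary for both $f+\bar p$ and $g-\bar p$.

Compute $a$ and $b$ at $z$ by Lemma 4.4. If both vanish, $(z,\bar p)$ is an optimal pair of $(f,g)$, and we stop. Otherwise (5) gives
$$\langle a+b,\ x^*-\bar x\rangle\ge\|a\|_1+\|b\|_1>0.$$
Thus $c=a+b$ is nonzero and satisfies (6).

Every cut therefore retains the cube of radius one around $x^*$. Apply Proposition 4.3 in dimension $n$ to the cube of radius $R$ around $x^\circ$. Start with $R=n+\|x^\circ-y^\circ\|_1$ and square $R$ after each unsuccessful run. A run makes $O(n\log R)$ calls, each using $O(n^3+n^2\log R)$ evaluations, and it succeeds once $R\ge\Delta+1$. Summing these bounds proves the theorem. ∎

## 5 Square-root dependence on the prediction error

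Theorem 3.1 improves on the cubic bound only for errors below about $n$. We now extend this range to about $n^2$.

**Theorem 5.1.** *If $f$ and $g$ are integer-valued and $\Delta\le n^2$, we can solve (1) with $O(n^2\sqrt{n+\Delta}\,\log^3n\,\log(nK))$ evaluations.*

When both domains lie in $\{0,1\}^N$, any starting points have $\Delta\le2n$. This gives the $\tilde O(n^{2.5})$ bound for valuated matroid intersection.

Section 5.1 gives an auction for functions that grow away from a common point. Section 5.2 creates this growth by regularization.

### 5.1 Auction under a growth condition

**Lemma 5.2.** *Let $F$ and $G$ be M-convex with bounded domains. Suppose that we are given $\varepsilon>0$, $A\ge2$, $p^0\in\mathbb R^N$, and points $x^0,y^0$. Assume that for some, possibly unknown, $z\in\operatorname{dom}F\cap\operatorname{dom}G$, the functions*
$$F_0(v)=(F+p^0)(v)-(F+p^0)(z),\qquad G_0(v)=(G-p^0)(v)-(G-p^0)(z)$$
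*satisfy $F_0(x^0),G_0(y^0)\le\varepsilon A$ and*
$$F_0(v),\ G_0(v)\ \ge\ \varepsilon(\|v-z\|_1-A)\qquad(v\in\mathbb Z^N). \tag{7}$$
*Then $O(n^2\sqrt A+nA\log A)$ evaluations suffice to find $a,b\in[-\varepsilon,\varepsilon]^N$ and an optimal pair of $(F+a,\ G+b)$.*

*Proof.* We maintain points $x,y$ and prices $p=p^0+\varepsilon q$, where the *labels* $q_i$ are integers. Initially $x=x^0$, $y=y^0$, and $q=0$. We pivot on $F+p$ at $x$ and on $G(-\,\cdot)+p$ at $-y$. Either kind of pivot in row $i$ moves one unit of $x-y$ from $i$ to another index.

First sweep both functions with threshold $\varepsilon$. Their values do not increase, so (7) gives $\|x-z\|_1,\|y-z\|_1\le2A$. Place $x_i-y_i$ *tokens* at each $i$ with $x_i>y_i$. Their number $E_0$ is at most $2A$.

Let $R=\lceil\sqrt A\rceil$. In round $r=1,\dots,R$, activate the tokens one at a time. While the active token is at an index $i$ with $q_i<r$, evaluate row $i$ of both functions and proceed as follows.

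- If one of the two row minima is below $-\varepsilon$, make that pivot and move the token accordingly. Delete the token if its destination $j$ had $x_j<y_j$.
- Otherwise, increase $q_i$ by one.

All exchange values of the two priced functions remain at least $-2\varepsilon$. For pivots, this follows from Lemma 2.3. Increasing $q_i$ lowers only entries in row $i$. It lowers them by $\varepsilon$, and they were at least $-\varepsilon$.

Moreover, an index with $x_i<y_i$ has never held a token, so its label is zero. Hence $\langle q,x-y\rangle\ge0$ throughout.

Consider the potential
$$\Lambda=F_0(x)+G_0(y)+\varepsilon\langle q,x-y\rangle.$$
Applying (4) to $F+p$ and $G-p$ with $v=z$ gives $\Lambda\le\varepsilon(\|x-z\|_1+\|y-z\|_1)$ during the rounds. Together with (7), this yields $\langle q,x-y\rangle\le2A$. After round $r$, all remaining tokens are at indices of label $r$. Their number $E_r$ thus satisfies
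$$E_r\le2A/r. \tag{8}$$

We next count the steps. There are at most $nR$ label increases. Each raises $\Lambda$ by $\varepsilon$ times the number of tokens at that index. In round $r$, an inactive token is at an index of label $r-1$ or $r$, so it takes part in at most one increase while inactive. The total rise of $\Lambda$ is therefore at most
$$\varepsilon\Bigl(nR+\sum_{r=0}^{R-1}E_r\Bigr)=O\bigl(\varepsilon(nR+A\log A)\bigr).$$
Every pivot, including those in the initial sweeps, lowers $\Lambda$ by more than $\varepsilon$. The potential starts at no more than $2\varepsilon A$ and never falls below $-2\varepsilon A$. Hence every round terminates, and there are $O(nR+A\log A)$ steps in total. Each uses $O(n)$ evaluations.

Finally, put
$$a_i=\varepsilon+m_{F+p}(x;i),\qquad b_i=\varepsilon+m_{G-p}(y;i).$$
These numbers lie in $[-\varepsilon,\varepsilon]$. By (3) and the local criterion, $x$ minimizes $F+a+p$ and $y$ minimizes $G+b-p$. Proposition 2.2(3) finds an optimal pair in $E_R$ augmentations, and $E_R\le2\sqrt A$ by (8). ∎

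### 5.2 Creating growth via nested boxes

*Proof of Theorem 5.1.* Suppose first that we know $D=n\tau\ge\Delta$, where $\tau$ is a positive integer and $D=O(n^2)$. Let $x^*$ attain $\Delta$. Define
$$\psi(t)=\sum_{k\ge0}\max\{0,\ |t|-2^k\tau\},\qquad\Psi(v)=\sum_{i\in N}\psi(v_i-x_i^\circ).$$
Thus $\Psi$ is the sum of the $\ell_1$-distances to a sequence of nested boxes around $x^\circ$. With $\ell=\lceil\log_2n\rceil$, we have
$$\Psi(v)\ge\|v-x^\circ\|_1-D,\qquad\Psi(v)\ge2\|v-x^\circ\|_1-3D,\qquad\Psi(x^*),\Psi(y^\circ)\le\ell D. \tag{9}$$

Set $A=165(\ell+5)D$ and $\kappa=\lceil\log_2((\ell+4)n)\rceil+1$. A *phase* applies Lemma 5.2 to $F=f+\varepsilon\Psi$ and $G=g+\varepsilon\Psi$. We start with $\varepsilon=K$ and divide $\varepsilon$ by $1+1/\kappa$ after each phase.

*The first phase.* Take $x^0=x^\circ$, $y^0=y^\circ$, $p^0=0$, and $z=x^*$. By (9),
$$F_0(v),G_0(v)\ge K\bigl(\|v-x^*\|_1-(\ell+2)D-1\bigr),\qquad F_0(x^\circ),G_0(y^\circ)\le K(1+\ell D).$$
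The hypotheses of Lemma 5.2 therefore hold.

*The output of a phase stays near $x^\circ$.* Let $(z,p)$ be the optimal pair returned. Since $z$ minimizes $h+2\varepsilon\Psi+a+b$ and $h(z)\ge h(x^*)$, we have $\Psi(z)\le\Psi(x^*)+\|z-x^*\|_1$. By (9),
$$\|z-x^\circ\|_1\le(\ell+4)D. \tag{10}$$
Put $t_i=z_i-x_i^\circ$. The left and right slopes of $\psi$ at $t_i$ differ by at most one, and (10) bounds their absolute values by $\kappa$. Let $\sigma_i$ be the right slope.

*The next phase.* Let $\varepsilon'=\varepsilon/(1+1/\kappa)$, and start from $x^0=y^0=z$ and $p^0=p$. We only need to verify (7) around $z$.

Because $z$ minimizes $f+\varepsilon\Psi+a+p$, the exchange values of $f+p+\varepsilon\sigma$ at $z$ are at least $-3\varepsilon$. Also $\varepsilon\le2\varepsilon'$ and $(\varepsilon-\varepsilon')\|\sigma\|_\infty\le\varepsilon'$. The exchange values of $f+p+\varepsilon'\sigma$ are thus at least $-8\varepsilon'$. By (4), the new function $F_0$ satisfies
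$$F_0(v)\ge\varepsilon'\bigl(\Psi(v)-\Psi(z)-\langle\sigma,v-z\rangle-4\|v-z\|_1\bigr). \tag{11}$$

On each side of $t_i$, the function $\psi$ has at least five breakpoints within distance $33(|t_i|+\tau)$. Its slope increases by one at each of them. Consequently, for every $t$,
$$\psi(t)-\psi(t_i)-\sigma_i(t-t_i)\ge5|t-t_i|-165(|t_i|+\tau).$$
Summing over $i$ and using (10) and (11) gives $F_0(v)\ge\varepsilon'(\|v-z\|_1-A)$. The argument for $G_0$ is the same.

*Termination.* Stop after a phase with $\varepsilon<1/(4n(\kappa+1))$. At its output, corresponding arcs in the exchange graphs of $(F+a,G+b)$ and $(f,g)$ differ in length by at most $2(\kappa+1)\varepsilon$. A simple cycle has at most $2n$ arcs, so its length for $(f,g)$ exceeds $-1$. By integrality, the output minimizes $h$.

There are $O(\log n\,\log(nK))$ phases. Since $D=O(n^2)$, each uses
$$O(n^2\sqrt A+nA\log A)=O(n^2\sqrt D\,\log^2n)$$
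evaluations.

When $\Delta$ is unknown, try $\tau=1,2,4,\dots$. Abort a trial that exceeds the bound above, and test any output by Proposition 2.2(1). Some trial with $D\le\max\{n,2\Delta\}$ succeeds, and the costs of the trials form a geometric series. ∎

## 6 Conclusion and limitations

We have shown that M-convex intersection can be warm-started, with a cost that is optimal for constant prediction error and subcubic until the error is nearly quadratic. Warm-starts also improve the worst case. Letting a cutting-plane method supply the predictions gives $\tilde O(n^3)$ evaluations for integer-valued functions and $\tilde O(n^4)$ for arbitrary values.

We have not determined the worst-case complexity: our lower bound is only $\Omega(n^2)$. It also remains open whether the cubic bound can be made independent of the function values, and whether $\sqrt{n+\eta}$ can be replaced by $\sqrt{1+\eta}$. Our bounds count evaluations and exact arithmetic operations, and we have not tested the algorithms experimentally.

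## References

1. D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Ann. Oper. Res.* 14, 1988.
2. S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.* 8, 2015.
3. M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. *NeurIPS*, 2021.
4. A. W. M. Dress and W. Wenzel. Valuated matroids: A new look at the greedy algorithm. *Appl. Math. Lett.* 3, 1990.
5. J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.* 111, 2008.
6. A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
7. S. Fujishige and X. Zhang. An efficient cost scaling algorithm for the independent assignment problem. *J. Oper. Res. Soc. Japan* 38, 1995.
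8. H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.* 18, 1989.
9. A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15, 1990.
10. S. Iwata, S. Moriguchi, and K. Murota. A capacity scaling algorithm for M-convex submodular flow. *Math. Program.* 103, 2005.
11. S. Iwata and M. Shigeno. Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization. *SIAM J. Optim.* 13, 2002.
12. H. Jiang. Minimizing convex functions with rational minimizers. *J. ACM* 70, 2023.
13. H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.
14. M. Khodak, M.-F. Balcan, A. Talwalkar, and S. Vassilvitskii. Learning predictions for algorithms with predictions. *NeurIPS*, 2022.
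15. Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
16. S. Moriguchi, K. Murota, and A. Shioura. Scaling algorithms for M-convex function minimization. *IEICE Trans. Fundamentals* E85-A, 2002.
17. K. Murota. Valuated matroid intersection II: Algorithms. *SIAM J. Discrete Math.* 9, 1996.
18. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
19. N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.* 4, 1979.
20. K. Murota and A. Tamura. Application of M-convex submodular flow problem to mathematical economics. *Japan J. Indust. Appl. Math.* 20, 2003.
21. T. Oki and S. Sakaue. Faster discrete convex function minimization with predictions: The M-convex case. *NeurIPS*, 2023. arXiv:2306.05865.
22. J. B. Orlin and R. K. Ahuja. New scaling algorithms for the assignment and minimum mean cycle problems. *Math. Program.* 54, 1992.
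23. R. Paes Leme and S. C.-W. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. *Math. Program.* 179, 2020.
24. S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. *NeurIPS*, 2022.
25. M. Shigeno and S. Iwata. A dual approximation approach to weighted matroid intersection. *Oper. Res. Lett.* 18, 1995.
26. A. Shioura. Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem. *Discrete Appl. Math.* 134, 2004.
27. A. Shioura. M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system. *Math. Oper. Res.* 47, 2022.
28. A. Tamura. Coordinatewise domain scaling algorithm for M-convex function minimization. *Math. Program.* 102, 2005.
29. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 1996.
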